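# Truncated Scaling of Block Matrices: Existence Conditions from Subspace Cuts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We extend M. H. Schneider's existence theorem for truncated matrix scaling from scalar entries to blocks of arbitrary size and rank. The scaling matrices become block diagonal, and the bounds apply to the squared nonzero singular values of each block. First, we prove a version of Hoffman's circulation theorem in which a cut is a family of subspaces. Second, we show that Schneider's cut condition, read for subspaces, holds exactly when some sequence of truncated scalings has a balanced limit with no loss of rank. Third, we show that an exact solution exists if, in addition, every tight cut splits. This criterion is also necessary when each block has rank one, equal bounds, or no bounds. For every other kind of block we give an example in which the cuts do not determine exact solvability. Fourth, we recover the theorems of Schneider and King as special cases.

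## 1. INTRODUCTION

A square nonnegative matrix is *balanced* if each row sum equals the corresponding column sum. Schneider [15] asked when a diagonal similarity $DAD^{-1}$ can be chosen so that, after its entries are truncated to given intervals, it is balanced. His main theorem [15, Theorem 14] gives three equivalent answers: a strictly positive feasible circulation exists; Hoffman's cut inequalities [9] hold, strictly for certain cuts; and a dual infimum is attained.

We study the same question when each vertex $i$ of a directed graph carries a Euclidean space and each edge $e:i\to j$ carries a linear map $A_e$. The *truncated block scaling problem* is:

> Find invertible matrices $D_i$ such that the matrices $X_e$, obtained from $D_jA_eD_i^{-1}$ by truncating the squared nonzero singular values to $[l_e,u_e]$, satisfy
> $$\sum_{e\text{ into }i}X_eX_e^*-\sum_{e\text{ out of }i}X_e^*X_e=\theta_iI\qquad\text{for every }i.$$

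The $\theta_i$ are given demands. Schneider's problem is the case of one-dimensional spaces and $\theta=0$. In higher dimensions the scalings do not commute, the singular vectors move with $D$, and sets of vertices no longer account for all obstructions. We therefore let a cut consist of one subspace at each vertex, and we measure an edge by the rank with which it leaves or enters the cut. The results are as follows.

1. For all data, the infimum of the imbalance in trace norm is twice the largest violation of a cut (Theorem 6).
2. For all data, the subspace form of Schneider's condition is equivalent to solvability in the limit with all ranks preserved (Theorem 7).
3. That condition gives an exact solution if every tight cut splits. The converse holds if every edge has rank one, or $l_e=u_e$, or $(l_e,u_e)=(0,\infty)$ (Theorem 10).

For scalar entries all cuts split, so Schneider's theorem follows in full. The restriction on the edges in the converse cannot be removed. For each remaining kind of edge there is an example in which multiplying a block by a positive number changes exact solvability but changes no cut (Proposition 11).

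Table 1 compares the closest earlier results. The existence theory for operator scaling, Brascamp–Lieb data and quivers [2, 3, 6, 14] allows blocks but does not truncate them. Franks [5] prescribes the marginals, again without bounds on individual blocks. Iwamasa, Oki and Soma [10] relate King's inequalities to Gale's theorem on uncapacitated flows. Hirai [8] proved the formula of Theorem 6 for operator scaling. The flow theorem of [16] concerns a different model, in which capacities are completely positive maps. To our knowledge, the block problem with bounds and its existence conditions are new.

**TABLE 1.** Existence conditions for scaling problems

| Source | Graph | Entries | Bounds | Cuts |
|---|---|---|---|---|
| Schneider [15] | Arbitrary | Scalars | Arbitrary | Vertex sets |
| Gurvits [6] | Two vertices | Blocks | None | Subspaces |
| Bennett et al. [2] | Star | Blocks | None | Subspaces |
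| King [14] | Arbitrary | Blocks | None | Invariant families of subspaces |
| This paper | Arbitrary | Blocks | Arbitrary | All families of subspaces |

Several techniques are borrowed. Convexity along one-parameter groups goes back to Kempf and Ness [12]. Its use through slopes at infinity is developed by Kapovich, Leeb and Millson [11] and by Hirai [7], who connects such slopes with functions on subspaces. The compactness argument in Lemma 4 adapts one from [2]. The penalization in Lemma 3 follows Ekeland [4], and Step 2 of Lemma 8 is a recession argument of the kind found in [1]. The device of raising zero lower bounds is taken from [15].

Section 2 defines the problem and its cuts. Section 3 treats the dual function, and Section 4 estimates it in terms of cuts. Section 5 contains the existence theorems. Section 6 derives earlier results from them.

## 2. TRUNCATED BLOCK SCALING

### 2.1. Problem Statement

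Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $(V,E)$ be a finite directed graph, with loops and parallel edges allowed. Put $H_i=\mathbb F^{n_i}$, where $n_i\ge1$, and $H=\bigoplus_iH_i$. The data are:

- a nonzero map $A_e:H_i\to H_j$ of rank $r_e$ for each edge $e:i\to j$;
- bounds $0\le l_e\le u_e\le\infty$ with $l_e<\infty$ and $u_e>0$;
- real demands $\theta_i$ with $\sum_i\theta_in_i=0$.

When an edge is under discussion, $i$ and $j$ denote its tail and head. An edge is *pinned* if $l_e=u_e$, and *free* if $l_e=0$ and $u_e=\infty$. It is *elementary* if it is pinned, free, or of rank one.

Let $\mathcal G$ and $\mathcal S$ be the sets of invertible and of self-adjoint block diagonal operators on $H$. For $D\in\mathcal G$, the *scaling* $D\cdot A$ has blocks $D_jA_eD_i^{-1}$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

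A *spectrum* $x$ is a family of numbers $x_{e,1}\ge\dots\ge x_{e,r_e}\ge0$. Let $B$ be a scaling of $A$. A family $X=(X_e)$ is *aligned with $B$*, with spectrum $x$, if for some singular value decompositions
$$B_e=\sum_{k=1}^{r_e}\sigma_{e,k}\,p_{e,k}q_{e,k}^*,\qquad \sigma_{e,1}\ge\dots\ge\sigma_{e,r_e}>0,$$
we have $X_e=\sum_k\sqrt{x_{e,k}}\,p_{e,k}q_{e,k}^*$. The *truncation* $T(B)$ is the aligned family with
$$x_{e,k}=\min\{u_e,\max\{l_e,\sigma_{e,k}^2\}\}.$$
It does not depend on the decompositions chosen. The *imbalance* $\beta(X)\in\mathcal S$ has blocks
$$\beta_i(X)=\sum_{e\text{ into }i}X_eX_e^*-\sum_{e\text{ out of }i}X_e^*X_e-\theta_iI .$$
Its total trace is always zero. We call $X$ *balanced* if $\beta(X)=0$.

**PROBLEM 1** (Truncated block scaling). Find $D\in\mathcal G$ such that $T(D\cdot A)$ is balanced.

A *limit solution* is a balanced family $X=\lim_mT(D^{(m)}\cdot A)$ with $\operatorname{rank}X_e=r_e$ for all $e$. Every solution of Problem 1 gives one. We say that the *pattern of $X$ is contained in $A$'s* if $X$ is a limit of families aligned with scalings of $A$.

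### 2.2. Subspace Cuts

A *cut* is a subspace $W=\bigoplus_iW_i$ with $W_i\subseteq H_i$. The ranks with which $e$ *leaves* and *enters* $W$ are
$$\rho_e^+(W)=\dim(A_eW_i+W_j)-\dim W_j,$$
$$\rho_e^-(W)=\dim(\operatorname{im}A_e\cap W_j)-\dim(A_eW_i\cap W_j).$$
With the convention $\infty\cdot0=0$, the *slack* of $W$ is
$$c(W)=\sum_i\theta_i\dim W_i+\sum_e\bigl(u_e\rho_e^+(W)-l_e\rho_e^-(W)\bigr).$$
Only finitely many lists of dimensions and ranks occur, so $c$ takes finitely many values. A cut is *tight* if $c(W)=0$. The *trivial* cuts $0$ and $H$ are tight. Our cut condition is:

**(H)** *Every cut has $c(W)\ge0$, and $c(W)>0$ whenever $\rho_e^-(W)>0$ for an edge with $l_e=0$.*

Let $\mathfrak g$ be the set of block diagonal operators $\pi$ such that

- (a) for each edge that is not pinned, $\pi_jA_e-A_e\pi_i=\chi_e(\pi)A_e$ for some scalar $\chi_e(\pi)$;
- (b) for each pinned edge, $\pi_i$ preserves $\ker A_e$ and $\pi_j$ preserves $\operatorname{im}A_e$.

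This is a linear space that contains $I$ and is closed under commutators. A cut *splits* if it is the range of an idempotent in $\mathfrak g$. Trivial cuts split.

Replacing $A$ by $D\cdot A$ and $W$ by $DW$ preserves ranks, slacks and splitting. We may therefore replace $A$ by a scaling whenever this is convenient.

### 2.3. Examples

*2.3.1. Scalar Entries.* Let all $n_i=1$ and $\theta=0$, and let $A_e=\sqrt{a_{ij}}$ for $e:i\to j$. With $d_i=|D_i|^{-2}$, the number $|X_e|^2$ is the truncation of $d_ia_{ij}d_j^{-1}$. This is the problem of [15]. Cuts are vertex sets, and $\rho_e^\pm$ are the indicators of leaving and entering.

*2.3.2. A Nilpotent Loop.* Take one vertex of dimension two and one nonzero nilpotent loop $A$ with lower bound $l>0$. There is no nontrivial vertex set. However, the line $W=\ker A$ has $\rho^+=0$ and $\rho^-=1$, so $c(W)=-l$. Theorem 6 will show that the imbalance is always at least $2l$.

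## 3. ENTROPY AND THE DUAL FUNCTION

Put $\operatorname{Ent}(x)=x(\ln x-1)$, with $\operatorname{Ent}(0)=0$. For a spectrum, $\operatorname{Ent}$ denotes the sum over its entries. As in [15], let
$$\phi_e(z)=\max_{l_e\le x\le u_e}\{xz-\operatorname{Ent}(x)\}.$$
This function is convex, strictly increasing and continuously differentiable. The unique maximizer is $\phi_e'(z)=\min\{u_e,\max\{l_e,\exp z\}\}$.

Let $z_{e,k}(D)=\ln\sigma_{e,k}^2$, computed for $D\cdot A$, and let $\delta(D)=\sum_i\theta_i\ln|\det D_i|^2$. Define
$$\Phi(D)=\sum_{e,k}\phi_e(z_{e,k}(D))-\delta(D),\qquad L_x(D)=\sum_{e,k}x_{e,k}z_{e,k}(D)-\delta(D).$$
Both are unchanged when $D$ is multiplied by a nonzero scalar, or on the left by a unitary element of $\mathcal G$. We call $\sum_k\phi_e(z_{e,k})$ the *term* of $e$. If $K$ is the set of spectra within the bounds, then
$$\Phi(D)=\max_{x\in K}\{L_x(D)-\operatorname{Ent}(x)\},\tag{1}$$
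and the unique maximizer is the spectrum of $T(D\cdot A)$. Finally, put $x_{e,r_e+1}=0$. Summation by parts gives
$$\sum_kx_{e,k}z_{e,k}=\sum_k(x_{e,k}-x_{e,k+1})Z_{e,k},\qquad Z_{e,k}(D)=\ln\|\wedge^k(D\cdot A)_e\|^2.\tag{2}$$

**LEMMA 1.** *Let $D\in\mathcal G$, $\xi\in\mathcal S$, and $D(t)=\exp(t\xi/2)D$.*

(i) *The term of each edge is convex in $t$, and so is $\Phi(D(t))$.*

(ii) *If $X$ is aligned with $D\cdot A$ and has spectrum $x$, then $L_x(D(t))\ge L_x(D)+t\operatorname{tr}\xi\beta(X)$ for all $t$.*

(iii) *The derivative of $\Phi(D(t))$ at $t=0$ is $\operatorname{tr}\xi\beta(T(D\cdot A))$.*

*Proof.* The function $\delta(D(t))$ is affine with slope $\sum_i\theta_i\operatorname{tr}\xi_i$. Fix an edge, drop its index, and let $B(t)$ be its block.

(i) We have $\wedge^kB(t)=\exp(tP)M\exp(-tQ)$ with $P$ and $Q$ self-adjoint. For complex $t$, the norm of this matrix depends only on $\operatorname{Re}t$. By the three lines theorem, $Z_k$ is convex in real $t$. By (2) and the one-edge form of (1), the term of the edge is a maximum of convex functions.

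(ii) Use the singular vectors that define $X$. Then
$$Z_k(D(t))\ge\ln\bigl|\det(p_a^*B(t)q_b)_{a,b\le k}\bigr|^2,$$
with equality at $t=0$. The derivative of the right side at $0$ is $\sum_{a\le k}(p_a^*\xi_jp_a-q_a^*\xi_iq_a)$. This number is therefore a subgradient of the convex left side. Weighting these subgradients as in (2) gives
$$\sum_kx_k(p_k^*\xi_jp_k-q_k^*\xi_iq_k)=\operatorname{tr}\xi_jX_eX_e^*-\operatorname{tr}\xi_iX_e^*X_e.\tag{3}$$
Now sum over the edges.

(iii) The rank of $B(t)$ is constant. Near $t=0$ the term is thus $\operatorname{tr}h(B(t)^*B(t))$, where $h$ is a $C^1$ function that vanishes near $0$ and equals $\phi(\ln y)$ for $y$ near the $\sigma_k^2$. With $B=B(0)$, its derivative is
$$\operatorname{tr}h'(B^*B)\bigl[B^*\xi_jB-\tfrac12(\xi_iB^*B+B^*B\xi_i)\bigr].$$
This equals (3) with $x_k=\sigma_k^2h'(\sigma_k^2)=\phi'(z_k)$. ∎

**THEOREM 2.** *An element $D\in\mathcal G$ solves Problem 1 if and only if it minimizes $\Phi$. In that case the spectrum of $T(D\cdot A)$ is the unique minimizer of*
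$$\operatorname{Ent}(x)-\inf_{\mathcal G}L_x\qquad\text{over }x\in K,\tag{4}$$
*and the minimum is $-\Phi(D)$.*

*Proof.* A minimizer of $\Phi$ is a solution by Lemma 1(iii). Conversely, let $D$ be a solution with spectrum $x$. Every $D'\in\mathcal G$ has the form $U\exp(\xi/2)D$ with $U$ unitary and $\xi\in\mathcal S$. By Lemma 1(ii), $D$ minimizes $L_x$. Hence
$$\Phi(D')\ge L_x(D')-\operatorname{Ent}(x)\ge\Phi(D).$$
For $y\in K$, the value of (4) is at least $\operatorname{Ent}(y)-L_y(D)\ge-\Phi(D)$. Both inequalities are equalities for $y=x$, and the second is strict otherwise. ∎

In Example 2.3.1, $\inf L_x$ equals $\sum_ex_e\ln a_e$ for a circulation and $-\infty$ otherwise. Thus (4) is the entropy problem of [15].

Put $N(D)=2\max\{\ln\|D\|,\ln\|D^{-1}\|\}$. This function is nonnegative and has compact sublevel sets.

**LEMMA 3.** *Suppose that $a\ge0$ and that $\Phi+aN$ is bounded below. For every $\varepsilon>0$ there is a $D$ with $\Phi(D)\le\Phi(I)$ and $\|\beta(T(D\cdot A))\|_1\le a+\varepsilon$.*

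*Proof.* The continuous function $\Phi+(a+\varepsilon)N$ has compact sublevel sets, so it has a minimizer $D$. Since $N(I)=0$, we have $\Phi(D)\le\Phi(I)$. For $t\ge0$,
$$N(\exp(t\xi/2)D)\le N(D)+t\|\xi\|.$$
Lemma 1(iii) now gives $\operatorname{tr}\xi\beta\ge-(a+\varepsilon)\|\xi\|$ for every $\xi\in\mathcal S$. This is the stated bound. ∎

## 4. A CIRCULATION THEOREM FOR SUBSPACE CUTS

We shall compare the given bounds with finite *auxiliary bounds* $0\le l'\le u'$. Let $c'$ be the slack computed from them. Put $\psi_e(z)=\max\{l_e'z,u_e'z\}$ and
$$\Psi(D)=\sum_{e,k}\psi_e(z_{e,k}(D))-\delta(D).$$
Then $\Psi$ is the maximum of $L_x$ over the spectra within the auxiliary bounds. By the definition of $\phi_e$,
$$\text{each }\phi_e-\psi_e\text{ is bounded below if }l\le l'\le u'\le u.\tag{5}$$
For $\xi\in\mathcal S$, let $W^\tau(\xi)$ be the cut spanned by the eigenvectors with eigenvalue at most $\tau$. Put $\kappa(D)=\|D\|\,\|D^{-1}\|$.

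**LEMMA 4.** (i) *For fixed $\xi\in\mathcal S$ and all $t\ge0$,*
$$\Psi(\exp(t\xi/2))=t\int_{-\infty}^{\infty}c'(W^\tau(\xi))\,d\tau+O(1).$$

(ii) *Let $\gamma\in\mathbb R$, and suppose that $c'(W)\ge\gamma$ for every nontrivial cut. Then there is a constant $C$ such that $\Psi(D)\ge2\gamma\ln\kappa(D)-C$ for all $D\in\mathcal G$.*

*Proof.* Call $\xi$ *ordered* if each $\xi_i$ is diagonal, with nondecreasing entries $\xi_{i,a}$. Fix a unitary $U_0\in\mathcal G$. We first show that, uniformly over ordered $\xi$,
$$\Psi(\exp(\xi/2)U_0)=\int c'(U_0^{-1}W^\tau(\xi))\,d\tau+O(1).\tag{6}$$

Gaussian elimination gives a Bruhat decomposition $(U_0\cdot A)_e=R\Pi R'$. Here $R$ and $R'$ are invertible upper triangular matrices, and $\Pi$ is a partial permutation matrix with $r_e$ ones. With $\Delta=\exp(\xi/2)$, the scaled block is
$$(\Delta_jR\Delta_j^{-1})(\Delta_j\Pi\Delta_i^{-1})(\Delta_iR'\Delta_i^{-1}).$$
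The outer factors and their inverses are uniformly bounded because $\xi$ is ordered. Up to bounded errors, the $z_{e,k}$ are therefore the numbers $\xi_{j,a}-\xi_{i,b}$, where $(a,b)$ runs over the positions of the ones.

The matrices $R$ and $R'$ preserve the components of $W^\tau(\xi)$. Thus the ranks of $e$ for the cut $U_0^{-1}W^\tau(\xi)$ can be read from $\Pi$:
$$\rho_e^+=\#\{(a,b):\xi_{i,b}\le\tau<\xi_{j,a}\},\qquad\rho_e^-=\#\{(a,b):\xi_{j,a}\le\tau<\xi_{i,b}\}.$$
It follows that
$$\int(u_e'\rho_e^+-l_e'\rho_e^-)\,d\tau=\sum_{(a,b)}\psi_e(\xi_{j,a}-\xi_{i,b}).$$
Since $\sum_i\theta_in_i=0$, we also have
$$\int\sum_i\theta_i\dim W_i^\tau(\xi)\,d\tau=-\sum_i\theta_i\operatorname{tr}\xi_i.$$
Each $\psi_e$ is Lipschitz, so (6) follows. Part (i) is obtained by diagonalizing $\xi$.

For (ii), write $D=U'\exp(\xi/2)U$ with $U,U'$ unitary and $\xi$ ordered. Each unitary $U_0$ has a neighborhood in which every minor of $(U\cdot A)_e$ has at least half the modulus of the corresponding minor of $(U_0\cdot A)_e$. Diagonal scaling multiplies corresponding minors by the same positive factor. On this neighborhood, therefore,
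$$Z_{e,k}(D)\ge Z_{e,k}(\exp(\xi/2)U_0)-O(1),$$
uniformly in $\xi$. By (2), the same inequality holds for $\Psi$.

The cut in (6) is nontrivial precisely on an interval of length $2\ln\kappa(D)$, and the integrand vanishes elsewhere. This proves (ii) for $U$ near $U_0$. Finitely many such neighborhoods cover the compact group of unitary elements of $\mathcal G$. ∎

**LEMMA 5.** *Let $X$ be aligned with a scaling of $A$, with spectrum $x$ within the auxiliary bounds. Then $\|\beta(X)\|_1\ge-2c'(W)$ for every cut $W$.*

*Proof.* We may assume that the scaling is $A$ itself. Let $P$ be the orthogonal projection onto $W$, and put $\xi=I-P$. By Lemmas 1(ii) and 4(i),
$$t\operatorname{tr}\xi\beta(X)\le\Psi(\exp(t\xi/2))-L_x(I)=tc'(W)+O(1).$$
Let $t\to\infty$. Since $\operatorname{tr}\beta(X)=0$,
$$c'(W)\ge\operatorname{tr}(\xi-\tfrac12I)\beta(X)\ge-\tfrac12\|\beta(X)\|_1.\qquad∎$$

**THEOREM 6.** *For all data,*
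$$\inf_{D\in\mathcal G}\|\beta(T(D\cdot A))\|_1=-2\min_Wc(W).$$

*Proof.* Put $v=-\min_Wc(W)\ge0$. Given $D$, apply Lemma 5 to $T(D\cdot A)$ with $l'=l$ and $u_e'=x_{e,1}$. Since $c'\le c$, the imbalance is at least $2v$.

For the reverse inequality, keep the finite bounds and replace the infinite ones by a number so large that $c'\ge-v$. By (5) and Lemma 4(ii), $\Phi+2v\ln\kappa$ is bounded below. Since $\ln\kappa\le N$, Lemma 3 applies with $a=2v$. ∎

## 5. SOLUTIONS TO TRUNCATED BLOCK SCALING

Theorem 6 permits the truncated blocks to become unbounded or to lose rank as the imbalance tends to zero. The strict inequalities in (H) decide when both can be avoided.

**THEOREM 7.** *For all data, the following are equivalent:*

(i) *there is a limit solution;*

(ii) *there is a balanced $X$ whose pattern is contained in $A$'s such that each $X_e$ has rank $r_e$ and the nonzero eigenvalues of $X_e^*X_e$ lie in $[l_e,u_e]$;*

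(iii) *condition* (H) *holds;*

(iv) *$\Phi$ is bounded below, and on each of its sublevel sets the entries of the spectrum of $T(D\cdot A)$ stay in a compact subset of $(0,\infty)$.*

*Proof.* (i) ⇒ (ii): A limit solution has the stated properties.

(ii) ⇒ (iii): Write $X$ as a limit of aligned families. Their spectra converge to the spectrum $x$ of $X$, which is strictly positive. Apply Lemma 5 to each family, taking the extreme entries of its spectrum on each edge as auxiliary bounds. In the limit we obtain $c'\ge0$ for $l_e'=x_{e,r_e}$ and $u_e'=x_{e,1}$. Now (H) follows from
$$c(W)\ge c'(W)+\sum_e(l_e'-l_e)\rho_e^-(W).$$

(iii) ⇒ (iv): Replace the infinite upper bounds by a number that exceeds all lower bounds and gives positive slack to every cut with $c(W)=\infty$. Then replace the zero lower bounds by a small $\varepsilon>0$. By (H), tight cuts are unaffected. For small $\varepsilon$ the other slacks stay positive and $l'\le u'$. Hence $c'\ge0$, and $\Psi$ is bounded below by Lemma 4(ii).

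In the identity
$$\Phi=\Psi+\sum_{e,k}(\phi_e-\psi_e)(z_{e,k}),$$
every summand is bounded below. Thus $\Phi$ is bounded below, and every summand is bounded above on a sublevel set of $\Phi$. If $l_e=0$, then $(\phi_e-\psi_e)(z)\to\infty$ as $z\to-\infty$. If $u_e=\infty$, the same holds as $z\to+\infty$. So $z_{e,k}$ is bounded in each direction in which truncation does not already give the required bound.

(iv) ⇒ (i): Lemma 3 with $a=0$ gives a sequence in one sublevel set whose imbalances tend to zero. By (iv), a subsequence of the truncations converges, and no rank drops in the limit. ∎

We turn to exact solutions. Tight cuts give directions in which $\Phi$ does not grow, so its sublevel sets need not be compact, even modulo scalars.

**LEMMA 8.** *If* (H) *holds and every tight cut splits, then Problem 1 has a solution.*

*Proof.* Choose a commuting family of idempotents in $\mathfrak g$, containing $I$, whose real span $\mathfrak t$ has the largest possible dimension. After replacing $A$ by a scaling, we may assume that $\mathfrak t$ consists of real diagonal matrices. Let $\mathcal S_0$ be the space of elements of $\mathcal S$ that commute with $\mathfrak t$.

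For $\xi\in\mathcal S_0$, write $f(\xi)=\Phi(\exp(\xi/2))$, and abbreviate $z_{e,k}(\exp(\xi/2))$ to $z_{e,k}[\xi]$. Each element of $\mathfrak t$ satisfies (a) and (b) of Section 2.2 for $\exp(\xi/2)\cdot A$ as well as for $A$, with the same real numbers $\chi_e$.

*Step 1. If $\eta\in\mathcal S_0$ and all the cuts $W^\tau(\eta)$ are tight, then $\eta\in\mathfrak t$.*

Let $W=W^\tau(\eta)$, and let $\pi\in\mathfrak g$ be an idempotent with range $W$. Let $P_\alpha$ be the projections onto the joint eigenspaces of $\mathfrak t$. They preserve $W$.

The commutator maps $[\zeta,\cdot\,]$, for $\zeta\in\mathfrak t$, are simultaneously diagonalizable and preserve $\mathfrak g$. Therefore $\mathfrak g$ contains the component of $\pi$ in their common kernel, which is $\pi_0=\sum_\alpha P_\alpha\pi P_\alpha$. This operator maps into $W$ and fixes $W$ pointwise. It is thus an idempotent that commutes with $\mathfrak t$, and maximality gives $\pi_0\in\mathfrak t$. In particular, $\pi_0$ is the orthogonal projection onto $W$. Since $\eta$ is a real linear combination of such projections, $\eta\in\mathfrak t$.

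*Step 2. The function $f$ attains its infimum on $\mathcal S_0$.*

By Theorem 7, $f$ is bounded below. Let $\xi^{(m)}$ minimize $f+\|\cdot\|_2/m$. Any cluster point of this sequence minimizes $f$. Suppose, then, that $s_m=\|\xi^{(m)}\|_2\to\infty$. Pass to a subsequence with $\xi^{(m)}/s_m\to\eta$, so that $\|\eta\|_2=1$.

Since $f(\xi^{(m)})\le f(0)$, Lemma 1(i) and continuity give $f(t\eta)\le f(0)$ for all $t\ge0$. Keep the finite bounds, and replace the infinite ones by a number so large that $c'$ is nonnegative and vanishes exactly on the tight cuts. By (5) and Lemma 4(i),
$$\int c'(W^\tau(\eta))\,d\tau\le0.$$
The integrand is a nonnegative right-continuous step function, so it vanishes identically. By Step 1, $\eta\in\mathfrak t$.

Consider the effect of replacing $\xi\in\mathcal S_0$ by $\xi+t\eta$. The function $\delta$ changes linearly in $t$. The term of a pinned edge is $l_eZ_{e,r_e}$ plus a constant. It changes by $tl_e$ times the difference between the traces of $\eta$ on $\operatorname{im}A_e$ and on $H_i/\ker A_e$. Neither slope depends on $\xi$. For every other edge, with $\chi_e=\chi_e(\eta)$,
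$$z_{e,k}[\xi+t\eta]=z_{e,k}[\xi]+t\chi_e.\tag{7}$$
Theorem 7(iv), applied along the ray $t\eta$, shows that $u_e<\infty$ if $\chi_e>0$, and that $l_e>0$ if $\chi_e<0$.

Call $\xi$ *saturated* if, for all edges that are not pinned and all $k$, we have $z_{e,k}[\xi]\ge\ln u_e$ when $\chi_e>0$ and $z_{e,k}[\xi]\le\ln l_e$ when $\chi_e<0$. On these ranges $\phi_e$ is affine. Hence there is a constant $b$ such that
$$f(\xi+t\eta)=f(\xi)+bt$$
for all saturated $\xi$ and all $t\ge0$. The point $t\eta$ is saturated for large $t$, and $f$ is bounded above and below on that ray. Therefore $b=0$.

By (7) and the estimate $|z_{e,k}[\xi]-z_{e,k}[0]|\le2\|\xi\|$,
$$z_{e,k}[\xi^{(m)}-\eta]=s_m\chi_e+o(s_m).$$
For large $m$, the point $\xi^{(m)}-\eta$ is thus saturated, and $f(\xi^{(m)}-\eta)=f(\xi^{(m)})$. But
$$\|\xi^{(m)}-\eta\|_2^2=s_m^2-2s_m(1+o(1))+1<s_m^2.$$
This contradicts the choice of $\xi^{(m)}$.

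*Step 3. A minimizer $\xi$ of $f$ gives a solution.*

Put $D=\exp(\xi/2)$, $B=D\cdot A$ and $X=T(B)$, and let $\zeta\in\mathfrak t$. For an edge that is not pinned,
$$B_e^*\zeta_jB_e=B_e^*B_e(\zeta_i+\chi_e(\zeta)I),\qquad B_e\zeta_iB_e^*=(\zeta_j-\chi_e(\zeta)I)B_eB_e^*.$$
The left sides are self-adjoint. So $\zeta$ commutes with $B_e^*B_e$ and $B_eB_e^*$, and hence with $X_e^*X_e$ and $X_eX_e^*$. For a pinned edge, the last two matrices are multiples of the orthogonal projections onto $(\ker B_e)^\perp$ and $\operatorname{im}B_e$. They commute with $\zeta$ by (b). Consequently $\beta=\beta(X)$ lies in $\mathcal S_0$.

For every real $t$, polar decomposition now gives $\exp(t\beta/2)D=U\exp(\xi'/2)$ with $U$ unitary and $\xi'\in\mathcal S_0$. Thus $\Phi(\exp(t\beta/2)D)\ge\Phi(D)$. By Lemma 1(iii), $\operatorname{tr}\beta^2=0$. ∎

**LEMMA 9.** *Suppose that $D=I$ solves Problem 1. Let $P$ be the orthogonal projection onto a tight cut $W$, and put $\xi=I-P$.*

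(i) *The matrix $\exp(t\xi/2)$ solves Problem 1 for every $t\ge0$.*

(ii) *If every edge is elementary, then $W$ splits.*

*Proof.* (i) Keep the finite bounds, and put $u_e'=l_e$ when $u_e=\infty$. For such an edge $\rho_e^+(W)=0$, because $c(W)$ is finite. Thus $A_eW_i\subseteq W_j$, and its block in $B(t)=\exp(t\xi/2)\cdot A$ stays bounded for $t\ge0$. Also $c'(W)=c(W)=0$.

Each $\phi_e-\psi_e$ is bounded on every half-line $(-\infty,z]$, and on all of $\mathbb R$ if $u_e<\infty$. By Lemma 4(i), the convex function $\Phi(\exp(t\xi/2))$ is bounded above for $t\ge0$. It is minimal at $0$, so it is constant for $t\ge0$. Apply Theorem 2.

(ii) Put $w_e(t)=\wedge^{r_e}B_e(t)$ for a pinned edge, and $w_e(t)=B_e(t)$ otherwise. Let $y_e(t)=\ln\|w_e(t)\|_2^2$. The term of a pinned edge is $l_ey_e$ plus a constant. The term of a free edge, or of an edge of rank one, is $\phi_e(y_e)$. In each case the term is a strictly increasing convex function of $y_e$.

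Decompose $w_e(0)$ into orthogonal eigenvectors $w_{e,\lambda}$ for the induced action of $\xi$, with distinct eigenvalues $\lambda$. Then
$$y_e(t)=\ln\sum_\lambda\exp(t\lambda)\|w_{e,\lambda}\|_2^2 .$$
This is strictly convex unless only one eigenvalue occurs. Since $\Phi$ is constant on the ray, no term is strictly convex. Hence each $w_e(0)$ is an eigenvector.

For an edge that is not pinned, this is condition (a). For a pinned edge, $\wedge^{r_e}B_e(t)$ is a nonzero multiple of $\wedge^{r_e}A_e$. So $B_e(t)$ has the same kernel and image as $A_e$, which gives (b). Therefore $\xi\in\mathfrak g$, and so $P\in\mathfrak g$. ∎

These results combine into the existence theorem for exact solutions.

**THEOREM 10.** *Consider the following statements:*

(i) *Problem 1 has a solution;*

(ii) *the infimum of $\Phi$ is attained;*

(iii) *condition* (H) *holds and every tight cut splits.*

*For all data,* (iii) ⇒ (i) ⇔ (ii) ⇒ (H). *If every edge is elementary, then* (i), (ii) *and* (iii) *are equivalent. Moreover, for arbitrary edges:*

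(A) *The set of solutions is nonempty and $\kappa$ is bounded on it if and only if $c(W)>0$ for every nontrivial cut.*

(B) *Suppose that the $n_i$ have greatest common divisor $1$, and fix $A$, $l$ and $u$. For all $\theta$ outside finitely many proper affine subspaces of $\{\theta:\sum_i\theta_in_i=0\}$, a solution exists if and only if $c(W)\ge0$ for every cut.*

*Proof.* The assertions about (i)–(iii) follow from Theorems 2 and 7 and Lemmas 8 and 9. To apply Lemma 9, replace $A$ by its scaling by a solution.

For (A), suppose that all nontrivial slacks are positive. Then (iii) holds, so a solution exists. Replace the infinite bounds by a large number. By (5) and Lemma 4(ii), $\Phi\ge2\gamma\ln\kappa-C$ for some $\gamma>0$, so $\kappa$ is bounded on the minimizers. Conversely, the existence of a solution gives $c\ge0$. By Lemma 9(i), a nontrivial tight cut would give solutions with unbounded $\kappa$.

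For (B), the dimension vector of a nontrivial cut is not proportional to $(n_i)$. Such a cut is therefore tight only for $\theta$ in a proper affine subspace, and finitely many subspaces arise in this way. Outside them, (A) gives sufficiency and Theorem 6 gives necessity. ∎

The class of elementary edges cannot be enlarged by admitting any further combination of rank and bounds.

**PROPOSITION 11.** *Let $r\ge2$, $l<u$ and $(l,u)\ne(0,\infty)$. Take one vertex of dimension $r$ and one loop $aJ$ with these bounds, where $a>0$ and $J$ is the Jordan block with eigenvalue $1$. The ranks, slacks and splitting of all cuts are independent of $a$. Problem 1 has a solution if $a^2\notin[l,u]$, and has none if $l<a^2<u$.*

*Proof.* The first assertion is immediate from the definitions. Diagonal scalings of $aJ$ come arbitrarily close to $aI$. If $a^2\notin[l,u]$, a sufficiently close scaling has all its singular values truncated to the same bound. Its truncation is then a multiple of a unitary matrix, and so is balanced.

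Let $l<a^2<u$. Every scaling has $\sum_kz_k=r\ln a^2$. Jensen's inequality and the scalings just mentioned give $\inf\Phi=r\phi(\ln a^2)$. Since $\phi$ is strictly convex near $\ln a^2$, a minimizer would have every $z_k=\ln a^2$. Then $J$ would be similar to a unitary matrix, which is false. ∎

Thus, when (H) holds, some edge is not elementary, and some tight cut does not split, exact solvability can depend on the magnitudes of the blocks. In that case a limit solution always exists, but our only criterion for an exact solution is attainment of $\inf\Phi$.

## 6. RELATIONSHIP TO PREVIOUS RESEARCH

For scalar entries, every edge has rank one and every diagonal matrix lies in $\mathfrak g$. All cuts therefore split, and Theorems 7 and 10 give the following result. Our cuts are the complements of the vertex sets used in [15].

**COROLLARY 12** (Schneider [15, Theorem 14]). *In Example 2.3.1, the following are equivalent: the problem has a solution; there is a strictly positive circulation within the bounds;* (H) *holds for vertex sets; the dual infimum is attained.*

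Next suppose that all edges are free. The cuts of finite slack are then the *invariant* ones, those with $A_eW_i\subseteq W_j$ for every edge.

**COROLLARY 13** (King [14]). *If all edges are free, a solution exists if and only if every invariant cut satisfies $\sum_i\theta_i\dim W_i\ge0$, and every invariant cut for which equality holds has an invariant complement.*

*Proof.* An invariant cut with an invariant complement splits and has all $\rho_e^-=0$. Conversely, assume (H), and let $\pi\in\mathfrak g$ be an idempotent whose range $W$ is tight. Each $\chi_e(\pi)$ is $0$ or $\pm1$. The value $-1$ gives $\rho_e^+(W)=r_e$, which contradicts tightness. The value $1$ gives $\rho_e^-(W)=r_e$, which contradicts (H). So $\pi$ intertwines all the blocks, and $\ker\pi$ is invariant. Apply Theorem 10. ∎

The graph with two vertices gives operator scaling [6], and the star gives the normalization of Brascamp–Lieb data [2].

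Huber's estimator of scatter is a case in which both higher dimensions and truncation occur. The strict form of the inequalities below, for proper subspaces, is the familiar sufficient condition [13]. Theorem 10 also decides the case of equality.

**COROLLARY 14.** *Let $y_1,\dots,y_m\in\mathbb R^n$ be nonzero, and let $b$ and $u$ be positive real numbers. The equation*
$$bS=\sum_{k=1}^m\min\Bigl\{1,\frac{u}{y_k^TS^{-1}y_k}\Bigr\}\,y_ky_k^T$$
*has a positive definite solution if and only if every subspace $Y$ satisfies*
$$u\,\#\{k:y_k\notin Y\}\ge b\,(n-\dim Y)$$
*and, whenever equality holds, the $y_k$ outside $Y$ lie in a common complement of $Y$.*

*Proof.* Take $H_0=\mathbb R$ and $H_1=\mathbb R^n$, edges $y_k:H_0\to H_1$ with bounds $[0,u]$, and $\theta=(-bn,b)$. With $S=D_0^2(D_1^TD_1)^{-1}$, the equation says that $\beta_1=0$. This implies $\beta_0=0$, since the total trace is zero.

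The cut $(0,Y)$ has slack $b\dim Y$. The cut $(H_0,Y)$ has all $\rho_e^-=0$, and its slack is the difference of the two sides of the inequality. It splits exactly when every $y_k$ is an eigenvector of one projection onto $Y$. Apply Theorem 10. ∎

Finally, (H) can be tested although it ranges over infinitely many cuts. Let $\mathbb F=\mathbb C$, let the blocks have Gaussian integer entries, and let the demands and finite bounds be integers. Replace zero lower bounds by $1/\sum_er_e$, and infinite upper bounds by $1+\sum_i|\theta_i|n_i+\sum_el_er_e$. By integrality, (H) is equivalent to $c'\ge0$. If $Q_e:H_j\to H_j/\operatorname{im}A_e$ is the quotient map, then
$$u_e'\rho_e^+-l_e'\rho_e^-=(u_e'-l_e')\dim(A_eW_i+W_j)+l_e'\dim A_eW_i+l_e'\dim Q_eW_j-u_e'\dim W_j.$$

Now replace each edge by three new sinks. The first carries $H_j$ and receives $A_e$ from $i$ and the identity from $j$. The second carries $\operatorname{im}A_e$ and receives $A_e$. The third carries $H_j/\operatorname{im}A_e$ and receives $Q_e$. Give them the weights $u_e'-l_e'$, $l_e'$ and $l_e'$, and give each old vertex $i$ the weight $\theta_i-\sum_{e\text{ into }i}u_e'$.

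The sink weights are nonnegative, so the least weighted dimension of an invariant family extending $W$ is $c'(W)$. Thus $c'\ge0$ is King's semistability condition for an acyclic graph. Iwamasa, Oki and Soma [10, Theorem 1.1] decide this condition deterministically, for integer weights, in time polynomial in the size of the representation and the absolute values of the weights. After clearing denominators, it follows that (H) is decidable in polynomial time when the bounds and demands are written in unary.
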